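# Parameter Estimate with Barely Effective Binary-Valued Observations: Exact Distribution and Size at the Existence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** With binary-valued observations, the Maximum Likelihood (ML) estimate of an $n$-dimensional linear system exists only from a random sample size $\tau$ on, when the data becomes effective. This paper asks how large the estimate is shortly after $\tau$, and answers the question for Gaussian inputs. The first result is an exact finite-sample formula for the joint distribution of its length and its angle to the true parameter. The second result concerns sample sizes $N$ in the critical window, where the probability of existence tends to neither zero nor one. There the squared error is asymptotic to $Ln/(N-\tau)$ with an explicit constant $L$. In particular, the estimate has length of order $n^{1/4}$, and its rescaled inverse squared length has a truncated normal limit.

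**Keywords:** Binary-valued observation, maximum likelihood estimate, effective data, critical window, system identification.

## 1. INTRODUCTION

Sensors that report one bit per sample are common in networked control and communication, see, e.g., Wang et al. (2010). For a linear system with Gaussian noise, Bi and Zhao (2014) showed that the ML estimate exists exactly when the data is *effective*, and that an Expectation Maximization (EM) iteration then converges to it exponentially. Effectiveness is the overlap condition of Albert and Anderson (1984). A short batch never satisfies it, so the estimate first appears at a random sample size $\tau$.

Much is known about $\tau$. Cover (1965) found its distribution when there is no signal. For Gaussian inputs, Candès and Sur (2020) proved that $n/\tau$ converges to a threshold $\kappa$ in the logistic model, and Tang and Ye (2020) covered Gaussian noise. Kuchelmeister (2024) gave finite-sample formulas for the probability of existence.

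The estimate itself has been studied away from the threshold. Sur and Candès (2019) and Taheri et al. (2020) found its deterministic limiting length when $n/N$ tends to a constant below $\kappa$. The bounds of Chardon et al. (2024), Chen and Mazumdar (2026) and Chak et al. (2026) also concern sample sizes at which it exists with high probability. Maillard et al. (2020) and Asgari et al. (2025) evaluated the Kac–Rice formula for such estimates to exponential order. None of these results describes the window $N=n/\kappa+O(\sqrt n)$, in which $\tau$ actually falls.

If the outputs are measured exactly, the least squares estimate exists from $N=n$ on, and its squared error is about $n/(N-n)$. Is there a counterpart for binary sensors? Does the ML estimate reveal how long ago the data became effective?

This paper proves that, in the window and given that the estimate exists,
$$\|\hat\theta_N-\theta_0\|^2=(L+o_P(1))\frac{n}{N-\tau}.$$
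Both sides remain random after rescaling, but their ratio converges to one. The main tool is a closed evaluation of the Kac–Rice formula for every $n$ and $N$. To our knowledge, both results are new.

Section 2 sets up the problem, and Section 3 derives the exact distribution. Section 4 analyzes it near the threshold. Section 5 proves the main theorem, and Section 6 lists open questions.

## 2. PROBLEM FORMULATION

This section describes the system and the constants of the main theorem. We write $f$ and $F$ for the standard normal density and distribution function, $I$ for an indicator, and $u_\pm=\max(\pm u,0)$.

### 2.1 Binary-valued system

The observations are
$$s_k=I_{[\phi_k^T\theta_0+e_k\le C]},\qquad k=1,2,\dots,$$
where the threshold $C$ is known and the $e_k$ are independent standard normal variables.

**Assumption 1.** The inputs $\phi_k$ are independent $\mathcal N(0,I_n)$ vectors, independent of the noise. The numbers $C$ and $\beta=\|\theta_0\|\ge0$ do not depend on $n$.

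This assumption holds throughout. After a rotation, $\theta_0=(\beta,0,\dots,0)^T$.

### 2.2 Maximum likelihood criterion

Put $\varsigma_k=1-2s_k$, $\psi_k=\varsigma_k\phi_k$, $c_k=-\varsigma_kC$ and $\Psi=(\psi_1,\dots,\psi_N)$. The log-likelihood function is
$$l(\theta)=\sum_{k=1}^N\log F(\psi_k^T\theta+c_k).$$

**Definition 1.** The first $N$ observations are effective if no $\gamma\ne0$ satisfies $\Psi^T\gamma\ge0$. The least such $N$ is denoted by $\tau$.

Adding observations preserves effectiveness. If $\Psi$ has rank $n$, then $l$ has a unique maximum point $\hat\theta_N$ when $N\ge\tau$, and none otherwise (Bi and Zhao, 2014, Theorem 5).

Let $\lambda=f/F$, a decreasing bijection from $\mathbb R$ to $(0,\infty)$. By Lemma 1 of the same paper,
$$p(u)=-\lambda'(u)=\lambda(u)(u+\lambda(u))$$
is decreasing with values in $(0,1)$.

### 2.3 Limit constants

Let $\xi_k$ be the first coordinate of $\psi_k$. The pair $(\varsigma_k,\xi_k)$ has density
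$$q(\varsigma,\xi)=f(\xi)F(\beta\xi-\varsigma C),$$
and the other coordinates of $\psi_k$ are standard normal and independent of it. Let $(\varsigma,\xi)$ have density $q$, put $c=-\varsigma C$, and let $g$ be an independent standard normal variable.

Let $a_*$ minimize the strictly convex, coercive function $E(a\xi+g)_-^2$, and put $y=a_*\xi+g$. Stationarity and Gaussian integration by parts give
$$E[\xi y_-]=0,\qquad \kappa:=Ey_-^2=P(y<0).\tag{1}$$
This is the Candès–Sur threshold for the present model.

On $\{y<0\}$ define
$$x_*=\lambda^{-1}(y_-/\nu_*)-c,\qquad\text{where }\nu_*>0\text{ solves }E[x_*y_-]=0.\tag{2}$$
The last expectation increases continuously from $-\infty$ to $\infty$ with $\nu_*$, so the root is unique. All moments of $x_*$ are finite, since $\lambda^{-1}$ grows linearly at infinity and at most logarithmically at zero. Finally, put
$$G=E[(\xi,x_*)^T(\xi,x_*)I_{[y<0]}],\qquad K=\frac{\det G}{G_{11}},$$
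$$L=\frac{(1+a_*^2)K}{\kappa^2},\qquad \sigma^2=\operatorname{Var}\big(I_{[y<0]}-a_*\xi y_-\big).$$
These constants depend only on $\beta$ and $C$. The matrix $G$ is positive definite, and $\sigma^2\ge\kappa(1-\kappa)>0$ by (1).

**Remark 1.** For $\beta=0$ we have $a_*=0$ and $\kappa=\sigma=1/2$. An input covariance $\Sigma>0$ reduces to Assumption 1 if parameters are measured in the norm $(\theta^T\Sigma\theta)^{1/2}$.

## 3. EXACT DISTRIBUTION OF THE ML ESTIMATE

In this section $N>n\ge3$ are arbitrary. Write
$$\hat\theta_N=(\hat a,\hat\omega)/\hat\varepsilon,\qquad \hat a\in\mathbb R,\quad\hat\omega\in S^{n-2},\quad\hat\varepsilon>0.$$
We express the distribution of $(\hat a,\hat\varepsilon)$ through independent variables whose law does not involve $n$.

**Definition 2.** Let $\vartheta=(a,\nu,\varepsilon)$ with $\nu,\varepsilon>0$. Given $(\varsigma,\xi,g)$, let $x$ be the unique solution of
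$$\varepsilon x-\nu\lambda(x+c)=a\xi+g.\tag{3}$$
Put $\rho=\lambda(x+c)$ and $p=p(x+c)$. Let $b\in\{0,1\}$ have conditional mean $\bar b=\nu p/(\varepsilon+\nu p)$. We call $(\varsigma,\xi,x,b)$ an auxiliary observation.

Since $dg=(\varepsilon+\nu p)\,dx$, its density is
$$q(\varsigma,\xi)\,f(\varepsilon x-\nu\rho-a\xi)\,(\nu p)^b\varepsilon^{1-b}.\tag{4}$$

Let $E_\vartheta$ refer to $N$ independent copies, and use the same letters for the resulting vectors. Let $Y=[\xi,x]\in\mathbb R^{N\times2}$ and $J=\{k:b_k=1\}$. With subscripts selecting rows, put
$$W=\det(Y_J^TY_J)\|\rho_{J^c}\|^2+\rho_J^TY_J\operatorname{adj}(Y_J^TY_J)Y_J^T\rho_J.\tag{5}$$
Both terms are non-negative.

Let $Q_0$ be the law of an $N\times(n-2)$ matrix $Z$ whose columns are independent standard normal vectors in $\rho^\perp$. If $|J|=n$ and $W>0$, let $Q$ be the probability measure proportional to $\det([Y,Z]_J)^2\,Q_0$.

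For a smooth map $S$ that is a submersion at its zeros, $\delta(S)$ denotes the usual measure on $\{S=0\}$. It is computed by solving $S=0$ locally for some of the variables and dividing by the absolute Jacobian. The choice of variables does not matter, see Hörmander (1983, Section 6.1). This applies to $Y^T\rho$: at a zero, some $x_j\le0$, and the Jacobian in $(\xi_j,x_j)$ is $\rho_j(\rho_j-x_jp_j)>0$.

**Theorem 1.** Let $B\subset\mathbb R\times(0,\infty)$ be a Borel set, and let $\mathcal V$ be a Borel set of $n$-dimensional subspaces of $\mathbb R^N$. Then
$$P\big(\tau\le N,\ (\hat a,\hat\varepsilon)\in B,\ \operatorname{ran}\Psi^T\in\mathcal V\big)=2\int_B\int_0^\infty\mathcal I(\vartheta,\mathcal V)\,\frac{d\nu}{\nu}\,da\,d\varepsilon,\tag{6}$$
where
$$\mathcal I(\vartheta,\mathcal V)=E_\vartheta\big[W\,\delta(Y^T\rho)\,I_{[|J|=n]}\,Q(\operatorname{ran}[Y,Z]\in\mathcal V)\big].$$
Omitting the factor $Q$ gives the distribution of $(\hat a,\hat\varepsilon)$ on effective data.

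**Proof.** For a given $\theta$, put $x=\Psi^T\theta$, $\rho_k=\lambda(x_k+c_k)$ and $p_k=p(x_k+c_k)$. Then $\nabla l=\Psi\rho$ and $-\nabla^2l=H=\sum_kp_k\psi_k\psi_k^T$. For data of rank $n$, the gradient has one non-degenerate zero if $\tau\le N$, and none otherwise. Hence the left side of (6) is
$$\int E\big[\det H\,\delta(\Psi\rho)\,I_{[\operatorname{ran}\Psi^T\in\mathcal V]}\big]\,d\theta.\tag{7}$$
The integral is over $\theta=(a,\omega)/\varepsilon$ with $(a,\varepsilon)\in B$, and $d\theta=\varepsilon^{-n-1}da\,d\varepsilon\,d\omega$. We evaluate it by solving the constraint for the data. Data of lower rank contribute nothing, because $\det H=0$ there.

Rotate the last $n-1$ coordinates so that $\omega$ is the first of them. This changes neither the law of the data nor $\operatorname{ran}\Psi^T$. Now $\Psi^T=[\xi,v,Z]$, where $v=\varepsilon x-a\xi$ and $Z$ have independent standard normal entries. The Cauchy–Binet formula gives
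$$\det H\,\delta(\Psi\rho)=\varepsilon\sum_{|J|=n}\Big(\prod_{k\in J}p_k\Big)\det([Y,Z]_J)^2\,\delta(Y^T\rho)\,\delta(Z^T\rho).$$
The last factor turns the law of $Z$ into $(2\pi\|\rho\|^2)^{1-n/2}Q_0$.

Suppose $Y_J$ has rank two, and let the columns of $O$ be an orthonormal basis of $(\operatorname{ran}Y_J)^\perp$. Then
$$\det([Y,Z]_J)^2=\det(Y_J^TY_J)\det(O^TZ_J)^2.\tag{8}$$
Under $Q_0$, the columns of the square matrix $O^TZ_J$ are independent normal vectors. Their covariance has determinant $1-\|O^T\rho_J\|^2/\|\rho\|^2$. So (8) has mean $(n-2)!\,W/\|\rho\|^2$. If $Y_J$ has lower rank, both the determinant and $W$ vanish.

The resulting power of $\|\rho\|$ can be written as
$$\|\rho\|^{-n}=\frac{2^{1-n/2}}{\Gamma(n/2)}\int_0^\infty\nu^ne^{-\nu^2\|\rho\|^2/2}\,\frac{d\nu}{\nu}.$$
Given $(\varsigma,\xi)$, the density of $x$ is $\varepsilon^N\prod_kf(v_k)$. On $\{Y^T\rho=0\}$ we have $v^T\rho=0$, and therefore
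$$e^{-\nu^2\|\rho\|^2/2}\prod_kf(v_k)=\prod_kf(v_k-\nu\rho_k).$$
The remaining weights combine to $\varepsilon^{N-n}\prod_{k\in J}\nu p_k$, so we have obtained the product of the densities (4). The numerical factor is
$$|S^{n-2}|\,(n-2)!\,(4\pi)^{1-n/2}/\Gamma(n/2)=2,$$
by the duplication formula. □

**Remark 2.** The starting point (7) is classical, see Skovgaard (1990) and Hillier and Armstrong (1999). Conditioning on $Z^T\rho=0$ follows Maillard et al. (2020), and (3) is the proximal equation of Sur and Candès (2019). The new step is the factorization into (4). It leaves three constraints on sums of independent variables,
$$\sum_k\xi_k\rho_k=0,\qquad\sum_kx_k\rho_k=0,\qquad\sum_kb_k=n.$$
Replacing the sums by their means gives the Sur–Candès equations for this model. Thus (6) is an exact finite-sample form of those equations.

## 4. ANALYSIS NEAR THE THRESHOLD

In this section we bound the integrand of (6) from below and the total mass from above. The two bounds will match.

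**Assumption 2.** $n\to\infty$, and $N=N(n)$ satisfies $(\kappa N-n)/\sqrt N\to\Delta\in\mathbb R$.

For one auxiliary observation, put $U=(\xi\rho,x\rho,b)$ and $\mu=E_\vartheta U$. We keep the notation $y=a_*\xi+g$. Let $\vartheta_*=(a_*,\nu_*,0)$, $\rho_*=y_-/\nu_*$, and
$$U_*=(\xi\rho_*,x_*\rho_*,1)I_{[y<0]},\qquad D=E\Big[\frac{\rho_*^2\,I_{[y<0]}}{\nu_*\,p(x_*+c)}\Big].$$

**Lemma 2.** Let $\vartheta\to\vartheta_*$ with $\varepsilon>0$.

(i) $U$ has bounded moments of every order and converges in law to $U_*$.

(ii) $\partial(\mu_1,\mu_2)/\partial(a,\nu)$ converges to a matrix with determinant $-G_{11}D/\nu_*$, and $0<D<\infty$.

(iii) Suppose also that $\mu_1,\mu_2=O(\varepsilon^2)$, and put $R=\nu\rho-y_-$. Then $R/\varepsilon$ has bounded moments of every order, $ER^2=(K+o(1))\varepsilon^2$, $E[y_+\rho]=o(\varepsilon^2)$, and
$$\mu_3=\kappa+a_*\nu_*\mu_1-K\varepsilon^2+o(\varepsilon^2).\tag{9}$$

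**Proof.** See Appendix A.1.

**Definition 3.** Let $t>0$. A sequence $\vartheta=\vartheta_N\to\vartheta_*$ is critical with coordinates $(t,z_1,z_2)$ if
$$K\sqrt N\varepsilon^2=t,\qquad\sqrt N\mu_1=z_1,\qquad\sqrt N\mu_2=z_2.$$

For $t'>0$, put $m=\lceil t'\sqrt N/\kappa\rceil$. Let $\mathcal V(t')$ consist of the $n$-dimensional subspaces containing a non-zero vector whose first $N-m$ entries are non-negative. For $\Psi$ of rank $n$,
$$\operatorname{ran}\Psi^T\in\mathcal V(t')\iff\tau>N-m.\tag{10}$$
The next lemma links the length of the estimate to $\tau$. At level $t<t'$, deleting $m$ observations destroys effectiveness.

**Lemma 3.** Under Assumption 2, take a critical sequence and $t'>t$. There are events $\mathcal G_N$ of probability $1-O(N^{-2})$, determined by the auxiliary observations $4,\dots,N$, on which
$$Q(\operatorname{ran}[Y,Z]\in\mathcal V(t'))\to1.$$
The convergence is uniform over samples in $\mathcal G_N$ with $Y^T\rho=0$, $|J|=n$, $W>0$ and $(\xi_k,x_k)_{k\le3}$ in a fixed compact set.

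**Proof.** Let $r=\nu\rho$, and let $M$ be the set of the last $m$ indices. In this proof a subscript $M$ sets the other entries of a vector to zero. By (3), the vector $v=y+r=\varepsilon x-(a-a_*)\xi$ lies in $\operatorname{ran}Y$, which is contained in $\rho^\perp$ when $Y^T\rho=0$. Consider the polyhedral cone
$$\mathcal K=\{w\in\rho^\perp:w_k\ge0\text{ for }k\notin M\}+\mathbb Rv.$$
Since $[Y,Z]$ has rank $n$ almost surely, it suffices to show that $\operatorname{ran}Z$ meets $\mathcal K$ outside the origin. We do this by bounding the distance from $\mathcal K$ to an independent vector $h\sim\mathcal N(0,I_N)$.

*Step 1: A point of the cone.* Let $f_y$ be the density of one entry of $y$. It is bounded, positive and continuous. Put $c_0=f_y(0)E(h_1)_+^3/6$, and define $\zeta$ by
$$c_0\zeta^3=K\varepsilon^2=t/\sqrt N.$$
Thus $\zeta\asymp N^{-1/6}$ and $\varepsilon\asymp\zeta^{3/2}$. Set
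$$w=(y+\zeta h)_+-\alpha r_M,\qquad\alpha=\frac{r^T(y+\zeta h)_+}{\|r_M\|^2},\qquad d=r-(y+\zeta h)_-.$$
Then $w-v\in\mathcal K$ and $\zeta h-(w-v)=d+\alpha r_M$. Hence
$$\zeta^2\operatorname{dist}^2(h,\mathcal K)\le\|d+\alpha r_M\|^2.\tag{11}$$

*Step 2: Means.* Consider one coordinate and drop its index. Let $\eta=(y+\zeta h)_--y_-$, so that $d=R-\eta$. For $u>0$, we have $\eta=\zeta(u+h)_-$ at $y=\zeta u$, and $\eta=-\zeta\min(h,u)$ at $y=-\zeta u$. Dominated convergence gives
$$E\eta^2=\kappa\zeta^2+f_y(0)\zeta^3\int_0^\infty E\big[(u+h)_-^2-(h^2-u^2)I_{[h>u]}\big]du+o(\zeta^3)=\kappa\zeta^2-2c_0\zeta^3+o(\zeta^3),$$
$$E[y_-(y+\zeta h)_+]=f_y(0)\zeta^3\int_0^\infty uE(h-u)_+\,du+o(\zeta^3)=c_0\zeta^3+o(\zeta^3).$$
Averaging over $h$ alone,
$$E_h\eta=E_h(y+\zeta h)_+-y_+=\zeta E_h(h-|y|/\zeta)_+.$$
This variable has $L^{4/3}$ norm $O(\zeta^{7/4})$. By Hölder's inequality, $E[R\eta]=O(\varepsilon\zeta^{7/4})=o(\zeta^3)$. Also $E[Ry_+]=E[ry_+]=o(\zeta^3)$. Together with Lemma 2(iii), this gives
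$$Ed^2=\kappa\zeta^2-\frac{t+o(1)}{\sqrt N},\qquad E[r(y+\zeta h)_+]=\frac{t+o(1)}{\sqrt N},\qquad Er^2\to\kappa.$$

*Step 3: Concentration.* In each coordinate, $|d|\le|R|+\zeta|h|$ and $r(y+\zeta h)_+\le|Ry|+\zeta r|h|$. So $d/\zeta$, $r(y+\zeta h)_+/\zeta$ and $r$ have bounded moments of every order. A sum of $j$ independent variables with this property is within $j^{0.6}$ of its mean, except with probability smaller than any power of $1/j$. This follows from the Marcinkiewicz–Zygmund and Markov inequalities. Hence, outside an event of probability $O(N^{-2})$,
$$\sum_{k\ge4}d_k^2=\kappa N\zeta^2-(t+o(1))\sqrt N,\qquad\sum_{k\ge4}r_k(y_k+\zeta h_k)_+=(t+o(1))\sqrt N,$$
$$\|r_M\|^2=(t'+o(1))\sqrt N,\qquad\|d_M\|^2=o(\sqrt N).$$

Let $\mathcal G_N$ be the event that the conditional probability of this exception, given the auxiliary observations, is at most $1/4$. Its complement has probability $O(N^{-2})$. The indices $k\le3$ add $O(1)$ to the sums if $|h_1|,|h_2|,|h_3|\le3$. Thus on $\mathcal G_N$, with probability greater than $1/2$ over $h$, the right side of (11) equals
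$$\kappa N\zeta^2-\big(t-t^2/t'+o(1)\big)\sqrt N.$$
The distance is a 1-Lipschitz function of $h$, so its $L^2$ norm and its median differ by $O(1)$. Since $t<t'$ and $\kappa N=n+O(\sqrt N)$, there is $c_1>0$ such that, for large $N$,
$$E_h\operatorname{dist}^2(h,\mathcal K)\le n-c_1N^{5/6}.\tag{12}$$

*Step 4: Intersection.* We use Theorem I of Amelunxen et al. (2014). In a Euclidean space of dimension at most $N$, a uniformly random subspace meets a closed convex cone outside the origin with probability at least $1-s$, provided its dimension exceeds the mean squared distance from a standard normal vector to the cone by $\sqrt{8N\log(4/s)}$.

Apply this in $\rho^\perp$ with $s=N^{-4}$. Projecting $h$ onto $\rho^\perp$ only decreases (12), so $\operatorname{ran}Z$ misses $\mathcal K\setminus\{0\}$ with $Q_0$-probability at most $N^{-4}$.

By (8), $dQ/dQ_0$ is distributed under $Q_0$ as a product of independent variables $\chi_j^2/j$, $1\le j\le n-2$. Its second moment is $n(n-1)/2$. By the Cauchy–Schwarz inequality, the $Q$-probability of missing is at most $nN^{-2}$. □

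Let $\varphi$ be the centered normal density on $\mathbb R^3$ with the covariance of $U_*$.

**Lemma 4.** Under the conditions of Lemma 3,
$$\liminf\frac{\mathcal I(\vartheta,\mathcal V(t'))}{N^{3/2}\varepsilon}\ge D\det G\;\varphi(z_1,z_2,\Delta-t+a_*\nu_*z_1).$$

**Proof.** See Appendix A.2.

The upper bound uses the reduction to conic geometry of Candès and Sur (2020).

**Lemma 5.** Under Assumption 2, $\limsup P(\tau\le N)\le F(\Delta/\sigma)$.

**Proof.** If $\tau\le N$, the equation $\nabla l=0$ provides a positive vector in $\ker\Psi$. So the cone $\mathcal C=[0,\infty)^N\cap\xi^\perp$ meets the kernel of the last $n-1$ rows of $\Psi$ outside the origin. Given $\xi$, that kernel is a uniformly random subspace of codimension $n-1$.

For a polyhedral cone other than a subspace, the probability of such an intersection is at most $P(V\ge n-1)$. Here $V$ is the dimension of the smallest face containing the projection of a standard normal vector onto the cone; see Amelunxen et al. (2014) or Kuchelmeister (2024, (18)).

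We may assume that $\xi$ has entries of both signs. The projection of $-g$ onto $\mathcal C$ is $(\tilde a\xi+g)_-$, where $\tilde a$ minimizes $\sum_k(a\xi_k+g_k)_-^2$. Hence $V\le\sum_kI_{[\tilde a\xi_k+g_k<0]}$.

By convexity $\tilde a\to a_*$ in probability. The standard expansion of an M-estimate (van der Vaart, 1998, Theorem 5.23) then gives
$$N(\tilde a-a_*)=G_{11}^{-1}\sum_k\xi_k(y_k)_-+o_P(\sqrt N).$$
The derivative of $P(a\xi+g<0)$ at $a_*$ is $-E[\xi f(a_*\xi)]=-a_*G_{11}$, as is seen by integrating out $g$ in $E[\xi y_-]=0$. Indicators of half-planes form a Donsker class, so
$$\sum_kI_{[\tilde a\xi_k+g_k<0]}=\sum_k\big(I_{[y_k<0]}-a_*\xi_k(y_k)_-\big)+o_P(\sqrt N).$$
The summands on the right have mean $\kappa$ and variance $\sigma^2$. The central limit theorem finishes the proof. □

## 5. SIZE OF THE ML ESTIMATE

We can now answer the questions of the introduction.

**Theorem 6.** Under Assumptions 1 and 2, the following statements hold.

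(i) $\kappa(N-\tau)/\sqrt N$ converges in law to $\mathcal N(\Delta,\sigma^2)$. In particular, $P(\tau\le N)\to F(\Delta/\sigma)$.

(ii) Conditionally on $\tau\le N$, in probability,
$$\frac{N-\tau}{n}\,\|\hat\theta_N-\theta_0\|^2\to L,\qquad\hat a\to a_*.$$

(iii) Conditionally on $\tau\le N$, the variable $\kappa^2L\sqrt N/\|\hat\theta_N\|^2$ converges in law to $\mathcal N(\Delta,\sigma^2)$ conditioned to be positive.

**Proof.** Put $X=K\sqrt N\hat\varepsilon^2$ if $\tau\le N$, and $X=0$ otherwise. Put $X'=\kappa(N-\tau)_+/\sqrt N$, and let $T\sim\mathcal N(\Delta,\sigma^2)$. For $\eta>0$ and $j=0,1,\dots$, define the disjoint events
$$\mathcal E_j=\{j\eta<X<(j+1)\eta,\ |\hat a-a_*|<\eta,\ X'<(j+2)\eta\}\subset\{\tau\le N\}.$$
By (10), formula (6) with $\mathcal V=\mathcal V((j+2)\eta)$ gives $P(\mathcal E_j)$.

By (1), (2) and Lemma 2(i), $(\mu_1,\mu_2)\to0$ as $\vartheta\to\vartheta_*$. By Lemma 2(ii), for all small $\varepsilon$ the map $(a,\nu)\mapsto(\mu_1,\mu_2)$ is a diffeomorphism on a fixed disc about $(a_*,\nu_*)$. Its image contains a fixed disc about zero, and its inverse is uniformly Lipschitz. Thus each $(t,z_1,z_2)$ determines a critical sequence for large $N$. In these coordinates,
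$$\frac2\nu\,d\nu\,da\,d\varepsilon=\frac{1+o(1)}{D\det G\;N^{3/2}\varepsilon}\,dz_1\,dz_2\,dt.$$
Lemma 4 and Fatou's lemma yield
$$\liminf P(\mathcal E_j)\ge\int_{j\eta}^{(j+1)\eta}\!\int_{\mathbb R^2}\varphi(z_1,z_2,\Delta-t+a_*\nu_*z_1)\,dz\,dt=P(j\eta<T<(j+1)\eta).$$
The equality holds because $U_{*,3}-a_*\nu_*U_{*,1}$ has variance $\sigma^2$.

These lower bounds add up to $F(\Delta/\sigma)$, which is the upper bound of Lemma 5. Hence each of them is a limit, $P(\tau\le N)\to F(\Delta/\sigma)$, and the $\mathcal E_j$ exhaust $\{\tau\le N\}$ up to probability $o(1)$. Applying this limit with $\lfloor N-u\sqrt N/\kappa\rfloor$ in place of $N$, for every real $u$, proves (i).

Since $\eta$ is arbitrary, we also obtain that $X$ converges in law to $T_+$, that $\hat a\to a_*$ in conditional probability, and that
$$X'\le X+o_P(1).$$
By (i), $X'$ has the same limit law as $X$. So $\arctan X-\arctan X'$ has mean tending to zero, and so does its negative part. It follows that $X-X'\to0$ in probability.

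Conditionally on $\tau\le N$, the limit of $X$ has no mass at zero. Therefore
$$\frac{X'}{X}=\frac{\kappa(N-\tau)}{KN\hat\varepsilon^2}\to1.$$
Finally, $\|\hat\theta_N\|^2=(1+\hat a^2)/\hat\varepsilon^2\to\infty$, while $\|\theta_0\|$ is fixed and $n/N\to\kappa$. This proves (ii) and (iii). □

**Remark 3.** Part (i) follows from Cover (1965) when $\beta=0$. For general $\beta$ it is close to the central limit theorem for conic intrinsic volumes of Goldstein et al. (2017). Parts (ii) and (iii) are the main contribution.

**Remark 4.** The iteration of Bi and Zhao (2014) is $\theta\mapsto\theta+A^{-1}\nabla l(\theta)$ with $A=\Psi\Psi^T$. Since $p<1$, each step raises $l$ by at least half of its squared $A$-length. After $j$ steps from zero, the squared Euclidean length is therefore at most $2j|l(0)|/\lambda_{\min}(A)=O_P(j)$. By Theorem 6, at least of the order of $n/(N-\tau)$ steps are needed to halve the initial distance to $\hat\theta_N$.

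## 6. SUMMARY

For Gaussian inputs, we have obtained the exact distribution of the length and angle of the ML estimate. In the critical window, the squared error follows the least squares law $n/(N-n)$, with the surplus of observations counted from $\tau$ and with an extra factor $L$.

Theorem 6 takes $N$ deterministic, so $N-\tau$ is of order $\sqrt n$. The size of the very first estimate $\hat\theta_\tau$ remains open. So do the cases of logistic noise, for which (2) has no solution, and of finite impulse response models, whose regressors are dependent.

## Appendix A. PROOFS OF LEMMAS 2 AND 4

### A.1 Proof of Lemma 2

Construct the auxiliary observations for all $\vartheta$ from the same $(\varsigma,\xi,g)$.

(i) If $x\le0$, then $\nu\rho\le|a\xi+g|$ by (3). Also $|x|\le\rho+|C|$, because $u+\lambda(u)>0$, and $p\ge p(|C|)$. If $x>0$, then $\rho$ and $x\rho$ are bounded. So is $\rho/p$, because $u+\lambda(u)$ is increasing. Hence, near $\vartheta_*$,
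$$\rho,\quad x_-,\quad|x|\rho,\quad\rho/p\quad\text{are bounded by a fixed polynomial in }|\xi|,|g|.\tag{A.1}$$
On $\{y<0\}$, equation (3) gives $x\to x_*$ and $\bar b\to1$. On $\{y>0\}$, it gives $x\ge(a\xi+g)/\varepsilon$. The Gaussian decay of $\lambda$ and $p$ then shows that $\rho$, $x\rho$ and $\bar b\le\nu p/\varepsilon$ tend to zero. This proves (i).

(ii) From (3), $\partial_ax=\xi/(\varepsilon+\nu p)$ and $\partial_\nu x=\rho/(\varepsilon+\nu p)$. By (A.1), dominated convergence, (1) and (2),
$$\partial_a\mu_1=-\frac{E[\xi^2\bar b]}\nu\to-\frac{G_{11}}{\nu_*},\qquad\partial_\nu\mu_1=-\frac{E[\xi\rho\bar b]}\nu\to0,$$
$$\partial_\nu\mu_2=E\frac{\rho^2}{\varepsilon+\nu p}-\frac{E[x\rho\bar b]}\nu\to D\in(0,\infty).$$
Differentiating the density (4) gives $\partial_a\mu_2=E[\xi g\,x\rho]$, which also converges.

(iii) Write $a=a_*+\gamma\varepsilon$. At first assume only that $\gamma$ is bounded. Equation (3) becomes
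$$y+\nu\rho=\varepsilon(x-\gamma\xi),\qquad\text{so}\qquad R=\min\{\nu\rho,\ \varepsilon(x-\gamma\xi)\}.\tag{A.2}$$
Let $\Lambda=\log(1/\varepsilon)$. For small $\varepsilon$, we have $\nu\rho\le\varepsilon^3$ whenever $x>\Lambda$. Consider three regions.

- By (A.1) and (A.2), $|R|/\varepsilon$ is at most $\Lambda$ times a fixed polynomial in $|\xi|,|g|$. The strip $|y|\le\sqrt\varepsilon(1+|\xi|)$ has probability $O(\sqrt\varepsilon)$, so it contributes $o(1)$ to every moment of $R/\varepsilon$.
- Outside the strip with $y>0$, we have $x\ge\varepsilon^{-1/2}$, and hence $0<R\le\varepsilon^3$.
- Outside the strip with $y<0$, we have $R/\varepsilon=x-\gamma\xi$, and either $x\le0$ or $\nu\rho\ge|y|/2$. With (A.1), this dominates $|x|$ by a fixed variable having all moments.

Consequently
$$R/\varepsilon-(x_*-\gamma\xi)I_{[y<0]}\to0\quad\text{in every }L^j,\ j<\infty.\tag{A.3}$$

Where $y>0$ and $x\le\Lambda$, both $y$ and $\nu\rho$ are at most $\varepsilon(\Lambda+|\gamma\xi|)$. The conditional density of $y$ given $\xi$ is at most one. Hence $E[y_+\rho]=O(\varepsilon^3\Lambda^3)$.

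By (1) and (A.3),
$$\nu\mu_1=E[\xi R]=\varepsilon(G_{12}-\gamma G_{11}+o(1)).\tag{A.4}$$
In particular, $\mu_1(a_*,\nu,\varepsilon)=O(\varepsilon)$. Since $\partial_a\mu_1$ stays away from zero, the hypothesis $\mu_1=O(\varepsilon^2)$ forces $\gamma$ to be bounded. Then (A.4) gives $\gamma\to G_{12}/G_{11}$, and (A.3) gives $ER^2/\varepsilon^2\to K$.

Finally, put $r=\nu\rho$. Since $\partial_gr=-\bar b$, Gaussian integration by parts gives
$$\mu_3=-E[gr]=a_*\nu\mu_1-E[yr].$$
Expanding $R^2=(r-y_-)^2$ verifies the identity
$$-yr=y_-^2-R^2+r(y+r)-2y_+r.$$
By (A.2), $E[r(y+r)]=\varepsilon\nu(\mu_2-\gamma\mu_1)=O(\varepsilon^3)$. Taking expectations proves (9). □

### A.2 Proof of Lemma 4

By (9),
$$\sqrt N\big(\mu-(0,0,n/N)\big)\to z:=(z_1,z_2,\Delta-t+a_*\nu_*z_1).$$
Let $S'=\sum_{k\ge4}\rho_k(\xi_k,x_k)$ and $B'=\sum_{k\ge4}b_k$. We first show that, for every continuous compactly supported function $\chi$ on $\mathbb R^2$,
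$$N^{3/2}E_\vartheta\big[\chi(S')I_{[B'=n-2]}\big]\to\varphi(z)\int\chi.\tag{A.5}$$
The argument is the usual one for local limit theorems, see Breiman (1968, Chapter 10).

On $\{y<0\}$ the first two coordinates of $U_*$ have a density. The third coordinate is a non-constant Bernoulli variable. Hence the characteristic function of $U_*$ has modulus less than one on $(\mathbb R^2\times[-\pi,\pi])\setminus\{0\}$, and its covariance is non-singular. By Lemma 2(i), the characteristic functions of $U$ converge uniformly on compact sets, the covariances converge, and the third moments are bounded.

Suppose first that $\chi$ is continuous and integrable with compactly supported Fourier transform, and apply Fourier inversion. Frequencies outside a small ball contribute an exponentially small amount. Inside the ball, rescaling by $\sqrt N$ and dominated convergence give (A.5). Now fix a strictly positive function $\chi_0$ of this kind and apply the result to $\chi_0(s)e^{i\omega^Ts}$ for every $\omega$. Lévy's continuity theorem extends (A.5) to $\chi_0$ times any bounded continuous function, which proves the claim.

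Next, (5) and the Cauchy–Binet formula give
$$W\ge\sum_{i<j}\sum_kb_ib_j(1-b_k)(\xi_ix_j-\xi_jx_i)^2\rho_k^2.$$
Keep only distinct indices $i,j,k\le N-m$. There are $(1+o(1))N^3/2$ such terms. The set $\mathcal V(t')$ is invariant under permutations of the first $N-m$ coordinates, so each term contributes as much to $\mathcal I$ as $(i,j,k)=(1,2,3)$.

In that term insert $I_{\mathcal G_N}$ and a continuous cutoff $0\le\Theta\le1$ depending on $(\varsigma_k,\xi_k,x_k)_{k\le3}$. Choose $\Theta$ with compact support disjoint from $\{\rho_1=x_1p_1\}$. This excludes only one value of $x_1$ for each $\varsigma_1$. By Lemma 3, the factor $Q$ is now $1-o(1)$.

Take the joint density (4) of the first three observations at $(b_1,b_2,b_3)=(1,1,0)$ and divide it by $\varepsilon$. On the support of $\Theta$ it converges uniformly to a positive continuous function. Multiply this limit by $\Theta\,(\xi_1x_2-\xi_2x_1)^2\rho_3^2$, and take the image of the resulting measure under the map $-\sum_{k\le3}\rho_k(\xi_k,x_k)$. This map does not depend on $\vartheta$ and is a submersion on the support of $\Theta$. So the image has a continuous compactly supported density $\chi$.

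Integrating out the first three observations gives
$$\mathcal I(\vartheta,\mathcal V(t'))\ge(1-o(1))\frac{N^3\varepsilon}{2}\,E_\vartheta\big[\chi(S')I_{[B'=n-2]}I_{\mathcal G_N}\big].$$
Removing $I_{\mathcal G_N}$ changes the expectation by $O(N^{-2})$. By (A.5), the lower limit in the lemma is at least $\frac12\varphi(z)\int\chi$.

Let $\Theta$ increase to one almost everywhere. Substituting $y=-\nu_*\lambda(x+c)$ in each of the three observations shows that $\int\chi$ increases to $2\det G\cdot D$. The first two observations give $2\det G$, and the third gives $D$. □
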